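\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cC}{{\mathcal{C}}}
\newcommand{\ps}{p_{\mathrm{sil}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Between Chebyshev and Silver: Step-Size Acceleration for a Class of Restricted Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With predetermined step sizes, the best iteration count of the gradient method grows like the condition number to the power $1/2$ on quadratics, and to the silver power $0.7864\ldots$ on smooth strongly convex functions. We study this exponent for $f(x)=h(Ax)$, where $h$ is smooth and strongly convex and $A$ is arbitrarily ill-conditioned. For every fixed condition number of $h$ larger than one, the exponent lies strictly between these two values. It tends to $1/2$ as the condition number of $h$ tends to one, so rates arbitrarily close to Nesterov's are possible without momentum. Both upper bounds come from explicit schedules, and the lower bound holds already in the plane.
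\end{abstract}

\section{Introduction}
The only freedom in the gradient method
\begin{equation}\label{gd}
x_i=x_{i-1}-\gamma_i\nabla f(x_{i-1}),\qquad i=1,2,\ldots,
\end{equation}
is the length of its steps. The Cauchy algorithm uses this freedom greedily, through an exact line search. Let $\cF_{\mu,L}$ denote the $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any dimension. De Klerk, Glineur and Taylor \cite{KGT} showed that on this class a Cauchy step multiplies $f-f_*$ by $\big(\frac{L-\mu}{L+\mu}\big)^2$ in the worst case. Halving the error therefore takes of order $L/\mu$ steps.

A schedule $\gamma_1,\gamma_2,\ldots$ fixed in advance can do better. On quadratics, Young's Chebyshev steps \cite{Young} need only $O(\sqrt{L/\mu})$ iterations. On $\cF_{\mu,L}$ the best exponent is now known. The upper bound below is due to Altschuler and Parrilo \cite{AP}, and the lower bound to Liu and Ye \cite{LY} and, in sharp form, Jeong and Hong \cite{JH}.

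\begin{theorem}[\cite{AP,LY,JH}]\label{silver}
Let $\ps=\log_{1+\sqrt2}2=0.7864\ldots$. A predetermined schedule of $O((L/\mu)^{\ps}\log(1/\varepsilon))$ steps reduces $\|x-x_*\|^2$ by the factor $\varepsilon$ for every $f\in\cF_{\mu,L}$. No smaller exponent has this property.
\end{theorem}

Zhang \cite{Zhang} studied the Cauchy algorithm on the functions $f(x)=h(Ax)$ with $h\in\cF_{\mu,L}$. They need not be strongly convex, but they are restricted strongly convex \cite{ZY}. Let $\cC$ be the class of all such functions, in any dimensions, for which $A\ne0$ and the nonzero eigenvalues of $AA^T$ lie in a given interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put
$$\kappa_h=\mu/L,\qquad \kappa_A=\lambda_-/\lambda_+,\qquad \Lambda=L\lambda_+ .$$
A typical example is a discretized uniformly elliptic energy. There $A$ is a difference operator, and refining the mesh sends $\kappa_A$ to zero while $\kappa_h$ stays fixed.

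The rate in \cite{Zhang} depends on $\kappa_h$ and $\kappa_A$ separately. For the Cauchy algorithm this separation is only apparent. The iterates stay in $x_0+\mathrm{range}(A^T)$, where $f$ belongs to $\cF_{\mu\lambda_-,L\lambda_+}$. Hence \cite{KGT} gives the factor $\big(\frac{1-\kappa_h\kappa_A}{1+\kappa_h\kappa_A}\big)^2$, which a quadratic attains. (This answers the question in \cite{Zhang} about semidefinite quadratics affirmatively.) We show that for the best step sizes the separation is real: $\kappa_h$ governs the \emph{exponent} of $\kappa_A$.

Let $N(\kappa_h,\kappa_A,\varepsilon)$ be the least $N$ for which some real numbers $\gamma_1,\dots,\gamma_N$ guarantee $f(x_N)-f_*\le\varepsilon(f(x_0)-f_*)$ for all $f\in\cC$ and all $x_0$. Define
$$p(\kappa_h)=\limsup_{\kappa_A\to0}\frac{\log N(\kappa_h,\kappa_A,1/2)}{\log(1/\kappa_A)} .$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change. Our main result is the following.

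\begin{theorem}\label{main}
For every $\kappa_h\in(0,1]$,
$$\frac12+c(1-\kappa_h)\ \le\ p(\kappa_h)\ \le\ \min\Big\{\frac12+C(1-\kappa_h)^{1/10},\ \ \ps-\frac{\sqrt{\kappa_h}}{130}\Big\}.$$
In particular, $1/2<p(\kappa_h)<\ps$ whenever $0<\kappa_h<1$, and $p(\kappa_h)\to1/2$ as $\kappa_h\to1$.
\end{theorem}

Each of the three bounds has a nonasymptotic form. Let $l_i$ be the largest power of two dividing $i$, and let $R$ be the distance from $x_0$ to the set of minimizers. The first schedule beats the silver exponent however badly $h$ is conditioned.

\begin{theorem}\label{allh}
Let $r=1+\sqrt{2+\sqrt{\kappa_h}/16}$. Take $\gamma_i=1/\Lambda$ for odd $i$, and $\gamma_i=(r-2)r^{j-1}/\Lambda$ when $l_i=2^j\ge2$. If $f\in\cC$ and $N+1\geq2$ is a power of two, then
$$f(x_N)-f_*\le\frac{5\Lambda R^2}{4(N+1)^{\log_2r}} .$$
\end{theorem}

The second schedule consists of Chebyshev steps raised to a power less than one. Define
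\begin{equation}\label{tau}
\tau_1=1,\qquad \tau_{2i}=2\tau_i+2\sqrt{\tau_i^2-\tau_i},\qquad \tau_{2i+1}=2\tau_i-2\sqrt{\tau_i^2-\tau_i}.
\end{equation}

\begin{theorem}\label{near}
Let $3/4\le\theta<1$, and suppose that $1-\kappa_h\le c(1-\theta)^{10}$. Take $\gamma_i=\tau_i^{\theta}/\Lambda$. If $f\in\cC$ and $N+1\ge2$ is a power of two, then
$$f(x_N)-f_*\le\frac{C}{(1-\theta)^{14}}\cdot\frac{\Lambda R^2}{(N+1)^{2\theta}} .$$
\end{theorem}

Neither schedule, and neither bound, involves $\lambda_-$. The last theorem shows that any fixed amount of nonlinearity destroys the Chebyshev exponent, even if negative steps are allowed.

\begin{theorem}\label{lower}
For $\kappa_A\le1/2$ and $\varepsilon\le1/2$,
$$N(\kappa_h,\kappa_A,\varepsilon)\ge c\,\kappa_A^{-1/2-c(1-\kappa_h)}\log(1/\varepsilon).$$
This remains true if $\cC$ is restricted to functions on $\RR^2$.
\end{theorem}

Earlier improvements on Theorem \ref{silver} rest on other assumptions. Random or adaptive steps lower the exponent on $\cF_{\mu,L}$ slightly \cite{Rand,Adapt}; the value in \cite{Adapt} is $40/51=0.7843\ldots$. Random steps reach $1/2$ for separable functions \cite{APrand}. Faster rates are also known under a Lipschitz Hessian (see \cite{Hess} and its references), and for sums of non-interacting functions at separated scales \cite{BSLS}. Agarwal, Goel and Zhang \cite{AGZ} proved that suitably ordered Chebyshev steps are stable on quadratics under additive perturbations. Here $f$ need not be twice differentiable, and its Hessians need not commute. Even in Theorem \ref{near}, the nonlinear part of $\nabla f$ may have a Lipschitz constant that is a fixed fraction of $\Lambda$, and so is arbitrarily large compared with the curvature $\mu\lambda_-$.

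The proof of Theorem \ref{allh} uses the recursive joining of schedules from \cite{AP,GSW,ZJ}; its new ingredient is a term that depends on the spectrum of $A$. The ordering in \eqref{tau}, and the dyadic splitting of the resulting products, follow Lebedev and Finogenov \cite{LF} and \cite{AGZ}. The averaging over $\lambda$ in the proof of Theorem \ref{lower} is the classical potential-theoretic argument for quadratics \cite{DTT}, applied to a nonlinear instance.

We do not determine $p(\kappa_h)$ exactly, and our constants are not optimized. Two questions remain open. Is $p(\kappa_h)-1/2$ of exact order $1-\kappa_h$? Does $p(\kappa_h)$ tend to $\ps$ as $\kappa_h\to0$?

\section{Proof}
For the two upper bounds we normalize as follows. Restrict $f$ to $x_0+\mathrm{range}(A^T)$ and take its unique minimizer there as the origin, so that $\|x_0\|=R$. Replace $f$ by $(f-f_*)/\Lambda$ and $\gamma_i$ by $\Lambda\gamma_i$. Let $Q$ be the restriction of $A^TA/\lambda_+$ to $\mathrm{range}(A^T)$. Then $0\prec Q\preceq I$, and $H(y)=f(Q^{-1/2}y)$ belongs to $\cF_{\kappa_h,1}$. Write $\|v\|_M^2=\langle v,Mv\rangle$. The standard inequalities for $H$ give
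\begin{equation}\label{breg}
f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\tfrac12\max\big\{\|\nabla f(x)-\nabla f(x')\|^2_{Q^{-1}},\ \kappa_h\|x-x'\|_Q^2\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{allh}]
Put $b=r-2$ and $\eta=\sqrt{\kappa_h}/16$, so that $rb=1+\eta$. Define blocks of steps by $B_0=(1)$ and $B_{j+1}=(B_j,\,br^j,\,B_j)$. The block $B_j$ consists of the first $2^{j+1}-1$ steps of the schedule, and its sum is $r^j$. The argument has three steps.

\textbf{Step 1.} Let $\phi(z)=\sqrt{\kappa_h}/7$ if $z\sqrt{\kappa_h}\ge3/2$, and $\phi(z)=0$ otherwise. We claim that for $z>0$ and real $g,v,w$, with $d=bg+v$,
\begin{equation}\label{scalar}
\Big(\frac rz-\eta\Big)(g-v)^2+\frac rz(w-v)^2+\kappa_hzd^2+\phi(z)g^2\ \ge\ r^2\big(\phi(rz)-\phi(z)\big)w^2 .
\end{equation}
Divide by $\sqrt{\kappa_h}$ and set $\zeta=z\sqrt{\kappa_h}$. We use $2.41<r<2.44$, $\ 2\le(1+b)^2\le33/16$ and $b^2/(1+b)^2\le1/10$.

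If $\zeta\ge3/2$, the right side vanishes. Since $g-v=(1+b)g-d$, the Cauchy--Schwarz inequality gives
$$(g-v)^2\le\big(7\cdot\tfrac{33}{16}+\tfrac23\big)\big(g^2/7+\zeta d^2\big)\le16\big(g^2/7+\zeta d^2\big),$$
which suffices. If $\zeta<3/2$, the left side is at least
$$W=\tfrac2\zeta(g-v)^2+\tfrac2\zeta(w-v)^2+\zeta d^2 .$$
The right side is at most $\frac67w^2$, and it vanishes unless $\zeta\ge3/5$. From $w=(w-v)+\frac{d-b(g-v)}{1+b}$ we get $w^2\le\big(\frac{11\zeta}{20}+\frac1{2\zeta}\big)W$. The factor in parentheses is convex in $\zeta$ and is less than $7/6$ at $\zeta=3/5$ and at $\zeta=3/2$. This proves \eqref{scalar}.

\textbf{Step 2.} Run $B_j$ from an arbitrary point $x_0$, let $x_e$ be the last iterate, and put $a=r^j$. Consider the affine function
$$\ell(x)=\frac1a\sum_i\gamma_i\big[f(x_{i-1})+\langle\nabla f(x_{i-1}),x-x_{i-1}\rangle\big],\qquad\nabla\ell=\frac{x_0-x_e}a .$$
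By \eqref{breg} and Jensen's inequality,
\begin{equation}\label{minor}
f(x)-\ell(x)\ge\tfrac12\|\nabla f(x)-\nabla\ell\|_{Q^{-1}}^2\quad\text{for all }x .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{inv}
\ell(x_e)-f(x_e)\ge\frac a2\Big(\|\nabla f(x_e)\|^2_{I+\phi(aQ)}-\|\nabla\ell\|^2\Big).
\end{equation}
For $j=0$ we have $\phi(Q)=0$. With $g_i=\nabla f(x_i)$, inequality \eqref{breg} gives $f(x_0)-f(x_1)\ge\langle g_1,g_0\rangle+\frac12\|g_0-g_1\|^2$. This is \eqref{inv}, because $\ell(x_1)=f(x_0)-\|g_0\|^2$.

To pass from $B_j$ to $B_{j+1}$, multiply $f$ and $Q$ by $r^j$ and divide the steps by $r^j$. This preserves \eqref{breg}, \eqref{minor} and \eqref{inv}, and each copy of $B_j$ now has sum $1$. Let the first copy end at $x$ with gradient $g$, and let its affine function $\ell_1$ have slope $u$. Let the second end at $x'$ with gradient $w$, and let its affine function $\ell_2$ have slope $v$. Put
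$$d=x-x'=bg+v,\quad X=f(x)-f(x'),\quad\Phi=\phi(Q),\quad E=\|v\|^2-\|w\|^2_{I+\Phi}.$$
The affine function of $B_{j+1}$ satisfies $r\ell=\ell_1+b[f(x)+\langle g,\cdot-x\rangle]+\ell_2$ and $r\nabla\ell=u+d$. Applying \eqref{inv} to both copies, we obtain
$$2r\big(\ell(x')-f(x')\big)+r^2\|\nabla\ell\|^2\ge2(r-1)X+(1-b^2)\|g\|^2+\|g\|_\Phi^2+\|w\|^2_{I+\Phi}.$$
It is therefore enough to show that
\begin{equation}\label{goal}
G:=2(r-1)X+(1-b^2)\|g\|^2+\|g\|_\Phi^2-(r^2-1)\big(\|v\|^2-E\big)\ \ge\ r^2\|w\|^2_{\phi(rQ)-\phi(Q)} .
\end{equation}
Inequalities \eqref{minor} and \eqref{inv} for the second copy, together with \eqref{breg}, give
$$E\ge\|w-v\|^2_{Q^{-1}},\qquad 2X\ge\|g-v\|^2_{Q^{-1}}+2\langle v,d\rangle-E,\qquad-2X\ge\kappa_h\|d\|_Q^2-2\langle g,d\rangle .$$
Bound $2(r-1)X$ by $r$ times the second inequality plus the third. The coefficient of $E$ becomes $r^2-r-1=r+\eta\ge r$. Moreover, $rb=1+\eta$ implies
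$$2r\langle v,d\rangle-2\langle g,d\rangle+(1-b^2)\|g\|^2-(r^2-1)\|v\|^2=-\eta\|g-v\|^2 .$$
Hence
$$G\ge r\|g-v\|^2_{Q^{-1}}-\eta\|g-v\|^2+r\|w-v\|^2_{Q^{-1}}+\kappa_h\|d\|_Q^2+\|g\|_\Phi^2 .$$
Applying \eqref{scalar} to each coordinate in an eigenbasis of $Q$ yields \eqref{goal}.

\textbf{Step 3.} Return to the original normalization and let $N=2^{j+1}-1$. By \eqref{minor} and \eqref{inv},
$$0\ge\ell(0)=\ell(x_N)-\langle\nabla\ell,x_N\rangle\ge f(x_N)+\frac{\|x_N\|^2-\|x_0\|^2}{2r^j}.$$
Since $r^{j+1}=(N+1)^{\log_2r}$ and $r<5/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{near}]
Put $q=2\theta\in[3/2,2)$, $\ \delta=1-\theta$ and $T=N+1$. For an index $i$ write $i^\pm=i\pm l_i$. For integers $0\le a<b$ and $0<\lambda\le1$ let
$$\Pi_{a,b}(\lambda)=\prod_{a<i<b}(1-\gamma_i\lambda).$$
We first estimate these products. We then treat the nonlinearity as an input to the linear iteration, and measure it through differences of iterates at dyadic distances.

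\textbf{Step 1.} Let $D=b-a$ and $M=\max\{l_i:a<i<b\}$, with $M=0$ if $D=1$. We claim that
\begin{equation}\label{window}
|\Pi_{a,b}(\lambda)|\le C\delta^{-2\nu-1}\,\frac{1+\lambda M^q}{(1+\lambda D^q)^\nu},\qquad\nu=1,2,3 .
\end{equation}
The case $D=1$ is trivial, so let $D\ge2$. The sum and the product of $\tau_{2i}$ and $\tau_{2i+1}$ both equal $4\tau_i$. Hence $1\le\tau_i\le2$ for odd $i$, and $4\tau_i-2\le\tau_{2i}\le4\tau_i$. By induction,
$$l_i^2/3+2/3\le\tau_i\le2l_i^2 .$$
Let $\xi=\xi_1=\lambda^{1/\theta}$, and define $\xi_{2l}=4\xi_l(1-\xi_l)$ for powers of two $l$. Then $0\le\xi_l\le\min\{1,l^2\xi\}$. Iterating the identity $(1-\tau_{2k}\xi)(1-\tau_{2k+1}\xi)=1-\tau_k\xi_2$ gives
\begin{equation}\label{block}
\prod_{kl\le i<(k+1)l}(1-\tau_i\xi)=1-\tau_k\xi_l\qquad(k\ge1).
\end{equation}
For odd $k$ this has modulus at most $1$.

Let $j$ be the unique index in $(a,b)$ with $l_j=M$. The indices in $(a,j)$ split into blocks $[i,i^+)$, each of the form \eqref{block} with $k$ odd. The indices in $[j,b)$ split into blocks of lengths $D_1>D_2>\cdots$, given by the binary expansion of $b-j\le M$. Put $D_0=M$ and $z_t=\max\{1,D_t^2\xi\}$. The $t$-th block has $l_k=D_{t-1}/D_t$, so its product has modulus at most $\max\{1,2D_{t-1}^2\xi/z_t\}$. This is at most $2z_{t-1}/z_t$, and it equals $1$ if $D_{t-1}^2\xi\le1/2$. The latter condition fails for at most $C+\log_2(1+D\sqrt\xi)$ values of $t$. Therefore
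$$\prod_{a<i<b}|1-\tau_i\xi|\le C(1+D\sqrt\xi)\,z_0 .$$

Now $\gamma_i\lambda=(\tau_i\xi)^\theta$. We have $|1-z^\theta|\le|1-z|$ for $z\ge0$, and
$$z^\theta-1\le\min\{\theta,z^{\theta-1}\}(z-1)\quad\text{for }z\ge1 .$$
Thus passing from $\tau_i\xi$ to $\gamma_i\lambda$ increases no factor. It multiplies the factor with $i=j$ by at most $Cz_0^{\theta-1}$. It multiplies every other factor with $l_i\ge\sqrt{3/\xi}$ by at most $\theta$, and there are at least $D\sqrt\xi/4-2$ of these. So
$$|\Pi_{a,b}(\lambda)|\le Cz_0^\theta\,(1+D\sqrt\xi)\,e^{-\delta D\sqrt\xi/4}.$$
Since $z_0^\theta\le1+\lambda M^q$ and $1+\lambda D^q\le2(1+D\sqrt\xi)^2$, this proves \eqref{window}.

We also need
\begin{equation}\label{short}
|1-\Pi_{i^-,i+1}(\lambda)|\le C\delta^{-3}\min\{1,\lambda l_i^q\},\qquad|1-\Pi_{i-1,i^+}(\lambda)|\le C\min\{1,\lambda l_i^q\}.
\end{equation}
The steps in either product sum to at most $Cl_i^q$, which settles the case $\lambda l_i^q\le1$. Otherwise use \eqref{window} with $\nu=1$ for the first product, and \eqref{block} with $k$ odd for the second.

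\textbf{Step 2.} Write $\nabla H(y)=y-e(y)$. The map $e$ is $(1-\kappa_h)$-Lipschitz, and $e(0)=0$. With $y_i=Q^{1/2}x_{i-1}$ and $e_i=e(y_i)$ for $1\le i\le T$, the method reads
$$y_{i+1}=(I-\gamma_iQ)y_i+\gamma_iQe_i .$$
For a sequence $v_1,\dots,v_T$ put $\Delta_kv=v_k-v_{k^+}$ if $k<T$, and $\Delta_Tv=v_T$. Then
\begin{equation}\label{lip}
\|\Delta_ke\|\le(1-\kappa_h)\|\Delta_ky\| .
\end{equation}
The indices $i\le T$ with $k\in(i^-,i]$ are exactly $k,k^+,k^{++},\dots,T$. Hence $e_k$ is the sum of $\Delta_ie$ over these indices. By linearity,
\begin{equation}\label{rep}
y_k=\Pi_{0,k}(Q)Q^{1/2}x_0+\sum_{i=1}^TG_{k,i}(Q)\Delta_ie ,
\end{equation}
where $G_{k,i}$ is the response at time $k$ to a unit input on $(i^-,i]$:
$$G_{k,i}=\begin{cases}0,&k\le i^-,\\ 1-\Pi_{i^-,k},&i^-<k\le i,\\ (1-\Pi_{i^-,i+1})\,\Pi_{i,k},&k>i.\end{cases}$$

\textbf{Step 3.} Let $s(k)$ be the sum of the binary digits of $k$, and define
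$$\beta(k)=2^{-qs(k)},\qquad\omega_k=l_k^{-q/2}\beta(k),\qquad\Gamma_{k,i}=\sup_{0<\lambda\le1}|\Delta_kG_{\cdot,i}(\lambda)| .$$
We claim that
\begin{equation}\label{schur}
\sum_{i=1}^T\Gamma_{k,i}\,\omega_i\le C\delta^{-10}\omega_k\qquad(1\le k\le T).
\end{equation}
We shall use $2^{s(k)}\le2k/l_k$, and the following estimate for a power of two $D$ and an integer $a\ge0$:
\begin{equation}\label{digits}
\sum_{i\ge1,\ \lfloor i/D\rfloor=a}\min\{1,l_i/D\}^q\,\omega_i\le CD^{-q/2}\beta(a).
\end{equation}
Indeed, the term $i=aD$ is at most $D^{-q/2}\beta(a)$. The terms with $l_i=2^{-t}D$ add up to at most $D^{-q/2}\beta(a)\,[2^{-q/2}(1+2^{-q})]^t$, and the bracket is less than $0.81$.

The coefficient $\Gamma_{k,i}$ vanishes outside the following three cases.

\emph{(a) $k\in(i^-,i]$.} For $i=k$, \eqref{window} and \eqref{short} give $\Gamma_{k,k}\le C\delta^{-6}$. For $i>k$ we have $\Delta_kG_{\cdot,i}=-\Pi_{i^-,k}(1-\Pi_{k-1,k^+})$. The product $\Pi_{i^-,k}$ has $M\le D=k-i^-$, so $\Gamma_{k,i}\le C\delta^{-5}(l_k/D)^q$. Also $2^{s(k)-s(i)}=2^{s(D)-1}\le D/l_k$. Thus $\Gamma_{k,i}\omega_i\le C\delta^{-5}l_i^{-q/2}\beta(k)$. The numbers $l_i$ are distinct powers of two larger than $l_k$, so this case contributes at most $C\delta^{-6}\omega_k$.

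\emph{(b) $i<k<T$.} Here $\Delta_kG_{\cdot,i}=(1-\Pi_{i^-,i+1})\,\Pi_{i,k}\,(1-\Pi_{k-1,k^+})$. Let $D$ be the power of two with $D\le k-i<2D$, and let $M=\max_{i<j<k}l_j$. By \eqref{short} and \eqref{window} with $\nu=3$,
$$\Gamma_{k,i}\le C\delta^{-10}\min\{1,l_i/D\}^q\max\{1,M/D\}^q\min\{1,l_k/D\}^q .$$
Put $a=\lfloor i/D\rfloor$ and $a'=\lfloor k/D\rfloor\in\{a+1,a+2\}$. The multiples of $D$ in $(i,k]$ are the numbers $jD$ with $a<j\le a'$. Since $2^{s(j)-s(j-1)}=2/l_j$, we get
$$2^{s(a')-s(a)}\le\frac4{\max\{1,M/D\}\max\{1,l_k/D\}} .$$
Counting the digits of $k$ below $D$ gives $2^{s(k)-s(a')}\le\max\{1,D/l_k\}$. Consequently
\begin{equation}\label{common}
\Gamma_{k,i}\le C\delta^{-10}\min\{1,l_i/D\}^q\,\min\{1,D/l_k\}^q\,\frac{\beta(k)}{\beta(a)} .
\end{equation}

\emph{(c) $k<i<k^+$, or $i<k=T$.} Let $k'=\min\{k^+,T\}$, so that $|\Delta_kG_{\cdot,i}|=|G_{k',i}|$. Let $D<l_k$ be the power of two with $D\le k'-i<2D$. The product $\Pi_{i,k'}$ has $M<2D$, so $\Gamma_{k,i}\le C\delta^{-8}\min\{1,l_i/D\}^q$. The number $a=\lfloor i/D\rfloor$ is $k'/D-1$ or $k'/D-2$, whence $s(a)\ge s(k)+\log_2(l_k/D)-2$. So \eqref{common} holds again.

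In (b) and in (c), each $D$ allows at most two values of $a$. By \eqref{digits} and \eqref{common}, these cases contribute at most
$$C\delta^{-10}\beta(k)\sum_{D=1,2,4,\ldots}D^{-q/2}\min\{1,D/l_k\}^q\le C\delta^{-10}\omega_k .$$
This proves \eqref{schur}.

\textbf{Step 4.} For $k<T$, \eqref{window} and \eqref{short} give
$$\sqrt\lambda\,|\Delta_k\Pi_{0,\cdot}|=\sqrt\lambda\,|\Pi_{0,k}|\,|1-\Pi_{k-1,k^+}|\le C\delta^{-7}k^{-q/2}(l_k/k)^q\le C\delta^{-7}\omega_k .$$
Likewise $\sqrt\lambda\,|\Pi_{0,T}|\le C\delta^{-7}\omega_T$. Let $Y=\max_k\|\Delta_ky\|/\omega_k$. From \eqref{lip}, \eqref{rep} and \eqref{schur},
$$Y\le C\delta^{-7}R+C\delta^{-10}(1-\kappa_h)Y .$$
If the constant $c$ in the hypothesis is small enough, then $Y\le C\delta^{-7}R$. Finally, $f(x_N)\le\frac12\|y_T\|^2\le\frac12Y^2T^{-q}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
On a quadratic, a step close to the reciprocal of an eigenvalue almost annihilates the corresponding component. We construct a planar function on which a well-chosen starting point resists a fixed share of these steps and loses very little in the others.

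\textbf{Step 1.} Let
$$u(\alpha)=\int_0^\alpha\sin^2(2t)\,\mathrm{sign}(\cos t)\,dt .$$
This function is $C^2$, is nonnegative on $[0,\pi]$, and satisfies $u(\alpha+\pi)=-u(\alpha)$. Also $|u|\le1$, $|u'|\le1$ and $|u''|\le2$. Let $K$ be a large even integer, to be fixed in Step 4; the constants in Steps 2 and 3 do not depend on it. Identify $\RR^2$ with $\mathbb C$ and put
$$\eta=\frac{1-\kappa_h}{3(1+\kappa_h)},\qquad h_0(x)=|x|^2\Big(\frac12+\frac\eta{K^2}\,u(\alpha)\Big),\qquad\alpha=K\arg x .$$
Away from the origin, the Hessian of $h_0$ in the polar frame is
$$I+\eta\begin{pmatrix}2u/K^2&u'/K\\u'/K&2u/K^2+u''\end{pmatrix}.$$
So $h_0\in\cF_{1-3\eta,1+3\eta}$, that is, $\frac{L+\mu}2h_0\in\cF_{\mu,L}$. A gradient step of size $t\ne1$ on $h_0$ maps $x$ to $(1-t)Z(\alpha)x$, where
$$Z(\alpha)=1-\sigma\Big(\frac{2u(\alpha)}{K^2}+\mathrm i\,\frac{u'(\alpha)}K\Big),\qquad\sigma=\sigma(t)=\frac{\eta t}{1-t}.$$
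Since $K$ is even, it maps $\alpha$ to $S(\alpha)=\alpha+K\arg Z(\alpha)$ modulo $2\pi$. Call the step \emph{strong} if $|\sigma|>10$, and \emph{weak} otherwise.

\textbf{Step 2.} We choose preimages under $S$. Let $J$ be either $[0,\pi/2]$, where $u\ge0$, or $[\pi,3\pi/2]$, where $u\le0$.

\emph{For a strong step, every angle has a preimage $\alpha\in J$, modulo $2\pi$, with $\log|Z(\alpha)|\ge-2/K^2$. If $K\le|\sigma|\le2K$, it has one with $\log|Z(\alpha)|\ge1/20$.}

On the first half of $J$, $|u'|$ increases from $0$ to $1$, and $|u|\le|u'|$. There
$$1\le\mathrm{Re}\,Z+\tfrac2K|\mathrm{Im}\,Z|\le|Z|\sqrt{1+4/K^2}.$$
Along this half, $|\arg Z|$ moves continuously from $0$ to at least $\arctan\frac{10/K}{1+20/K^2}$, which exceeds $3\pi/K$ for large $K$. The image of this half under $S$ is therefore longer than $2\pi$, which gives the first assertion. For the second, use only the part of this half where $|u'|\ge1/2$. There $|\mathrm{Re}\,Z-1|\le4/K$, while $|\mathrm{Im}\,Z|$ increases from $|\sigma|/(2K)$ to $|\sigma|/K$. For large $K$ it follows that $\log|Z|\ge1/20$ and that $\arg Z$ changes by at least $0.3$. Again the image is longer than $2\pi$.

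Next, let $U$ and $V$ be primitives of $1/u'$ and $u/u'$ on the interior of $J$.

\emph{For a weak step, every interior point $\alpha'$ of $J$ has a preimage $\alpha$ in the interior of $J$ with}
\begin{equation}\label{weak}
|U(\alpha')-U(\alpha)+\sigma|\le C\sigma^2,\qquad|V(\alpha')-V(\alpha)+\sigma u(\alpha)|\le C\sigma^2 .
\end{equation}

For weak steps, $S(\alpha)-\alpha=-\sigma u'(\alpha)(1+O(|\sigma|/K^2))$. For large $K$ this has modulus at most $\frac32|\sigma u'(\alpha)|$. In particular $S$ fixes the endpoints of $J$, so an interior preimage exists. Between $\alpha$ and $S(\alpha)$ we have
$$|u-u(\alpha)|\le\tfrac32|\sigma|,\qquad|u'/u'(\alpha)-1|\le3|\sigma| .$$
Integration then gives \eqref{weak}, provided that $u'/u'(\alpha)\ge1/2$ on this segment. The proviso holds if $|\sigma|\le1/6$. It also holds if $\alpha$ is at distance $d\le1/360$ from an endpoint of $J$: then $|u'(\alpha)|\le4d^2$, so $|S(\alpha)-\alpha|\le d/2$, and $|u''|\le12d\le1/30$ on the segment. If $\alpha'$ is within $1/720$ of an endpoint, the intermediate value theorem provides a preimage of this kind. In the remaining case, $|\sigma|>1/6$ and both $\alpha$ and $\alpha'$ are at distance at least $1/720$ from the endpoints. The left sides of \eqref{weak} are then bounded by a constant, and \eqref{weak} follows.

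\textbf{Step 3.} For a suitable absolute constant $C_1$, define
$$\Psi(t)=\log|1-t|+\frac1{20}\mathbf 1\{K\le|\sigma(t)|\le2K\}-\frac{C_1}{K^2}\min\{1,\sigma(t)^2\}.$$
We claim that for any real steps $t_1,\dots,t_N\ne1$ on $h_0$, some $x_0\ne0$ satisfies
\begin{equation}\label{orbit}
\log\frac{|x_N|}{|x_0|}\ge\sum_{i=1}^N\Psi(t_i).
\end{equation}
The strong steps separate the weak steps into runs, possibly empty. We construct the angles $\alpha_N,\dots,\alpha_0$ backwards. Along the last run take $\alpha=0$, where $Z=1$. On reaching a strong step, consider the run preceding it. Choose $J=[0,\pi/2]$ if $\sum\sigma_i\le0$ over that run, and $J=[\pi,3\pi/2]$ otherwise. Take the preimage in $J$ given by Step 2. If it is the left endpoint of $J$, keep it throughout the run; then $Z=1$ along the run. Otherwise go back through the run using \eqref{weak}.

In the latter case, let $\alpha$ and $\alpha'$ be the angles before and after the run. By the mean value theorem, $V(\alpha')-V(\alpha)=\bar u\,(U(\alpha')-U(\alpha))$, where $\bar u$ is a value of $u$ on $J$. Summing \eqref{weak} over the run gives
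$$-\sum\sigma_iu(\alpha_{i-1})\ge-\bar u\sum\sigma_i-C\sum\sigma_i^2\ge-C\sum\sigma_i^2 ,$$
by the choice of $J$. For a weak step, $\log|Z|\ge-2\sigma u/K^2-4\sigma^2/K^4$. Hence the sum of $\log|Z|$ over the run is at least $-CK^{-2}\sum\min\{1,\sigma_i^2\}$. Together with the bounds for strong steps, this proves \eqref{orbit} for any $x_0$ with $K\arg x_0=\alpha_0$.

\textbf{Step 4.} For $1/2\le p\le3/4$, a standard Mellin integral gives
$$\int_0^\infty\log|1-t|\,t^{-p-1}dt=\frac\pi p\cot\pi p\ge-8\pi\Big(p-\frac12\Big).$$
In the other two terms of $\Psi$ substitute $v=1/t-1$, so that $\sigma=\eta/v$ and the measure becomes $(1+v)^{p-1}dv$ on $(-1,\infty)$. The interval $\eta/(2K)\le v\le\eta/K$ has measure at least $\eta/(4K)$. The integral of $\min\{1,\eta^2/v^2\}$ is at most $16\eta$. Therefore
$$\int_0^\infty\Psi(t)\,t^{-p-1}dt\ge-8\pi\Big(p-\frac12\Big)+\frac\eta{80K}-\frac{16C_1\eta}{K^2}.$$
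Fix $K\ge2560C_1$, large enough for Steps 2 and 3, and take $p=\frac12+\frac{\eta}{1280\pi K}$. Then the integral is nonnegative, and $p\ge\frac12+c(1-\kappa_h)$.

The function $\Psi$ is nonpositive on $(0,3/2]$ and increasing on $[3/2,\infty)$. So it changes sign only once on $(0,\infty)$, from negative to positive, and every tail of the last integral is nonnegative. Also $\Psi(t)\ge0$ for $t\le0$, because there $|\sigma(t)|\le\min\{1,\log|1-t|\}$. It follows that
\begin{equation}\label{tail}
\int_{\kappa_A}^\infty\Psi(\gamma\lambda)\,\lambda^{-p-1}d\lambda\ge0\qquad\text{for every real }\gamma .
\end{equation}

\textbf{Step 5.} Let $\gamma_1,\dots,\gamma_N$ guarantee the reduction factor $\varepsilon$. Take $A$ to be a multiple of the $2\times2$ identity. After a common rescaling of the steps, the guarantee applies to $\lambda h_0$ and to $\frac\lambda2|x|^2$ for every $\lambda\in[\kappa_A,1]$. Put $F(\lambda)=\sum_i\Psi(\gamma_i\lambda)$.

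Since $h_0(x)/|x|^2$ varies by a factor of at most $\sqrt2$, the guarantee on $\lambda h_0$ gives $|x_N|^2\le\sqrt2\,\varepsilon|x_0|^2\le\sqrt\varepsilon\,|x_0|^2$. By \eqref{orbit},
$$F(\lambda)\le-\tfrac14\log(1/\varepsilon)\quad\text{for almost every }\lambda\in[\kappa_A,1].$$
The guarantee on quadratics shows that $P(\lambda)=\prod_i(1-\gamma_i\lambda)$ satisfies $|P|\le1$ on $[1/2,1]$. By the extremal property of Chebyshev polynomials, $|P(\lambda)|\le(8\lambda)^N$ for $\lambda\ge1$. Hence $F(\lambda)\le N(1+\log8\lambda)$ for such $\lambda$. Summing \eqref{tail} over the steps, we conclude that
$$0\le\int_{\kappa_A}^\infty F(\lambda)\,\lambda^{-p-1}d\lambda\le-c\,\kappa_A^{-p}\log(1/\varepsilon)+CN .$$
This is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Theorem \ref{lower}. For the upper bounds, note that $f(x_0)-f_*\ge\frac12\kappa_h\kappa_A\Lambda R^2$. Hence a guarantee $f(x_N)-f_*\le M\Lambda R^2(N+1)^{-q}$, valid when $N+1$ is a power of two and with $M$ independent of $\kappa_A$, implies $p(\kappa_h)\le1/q$.

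Theorem \ref{allh} thus gives $p(\kappa_h)\le\log2/\log r$. As a function of $\sqrt{\kappa_h}\in[0,1]$, this bound is convex, being the reciprocal of a positive concave function. It equals $\ps$ at $0$ and $0.7784\ldots<\ps-1/130$ at $1$. So it is at most $\ps-\sqrt{\kappa_h}/130$.

Theorem \ref{near} gives $p(\kappa_h)\le\frac1{2(1-\delta)}\le\frac12+\delta$ for every $\delta\in(0,1/4]$ with $c\delta^{10}\ge1-\kappa_h$. This yields the remaining bound when such a $\delta$ exists. Otherwise that bound follows from $p(\kappa_h)<1$ by enlarging $C$.
\end{proof}

\end{document}
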